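# The Least Coding Gain of Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian coding similarity is learnt from the second moments of same-class pairs, and it fails on non-convex classes such as concentric rings. We ask what convexity of the classes guarantees. We assume that single points are Gaussian in $R^d$, with no Gaussian assumption on the classes or on the pairs. If the classes are convex and disjoint, and each has probability at most $1-\varepsilon$, we show that the least possible coding gain is $(2+o(1))\,\varepsilon^2\log^2(d/\varepsilon)/d$. The least possible top eigenvalue of Fisher Linear Discriminant (FLD) is $(2+o(1))\,\varepsilon\log(d/\varepsilon)/d$. Both results allow any number of classes, and follow from a sharp inequality of Kahn–Kalai–Linial type for convex partitions. When convex classes may overlap, the worst-case gain drops to order $1/d$. We also show that for convex classes FLD preserves the full class distributions within a factor 4 of the best projection.

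## 1. Introduction

Similarity functions for retrieval and clustering are often derived from a Gaussian model, and then applied to data which does not follow it. The Gaussian Coding Similarity (GCS) of (Bar-Hillel & Weinshall, 2007) is an example. It fits a Gaussian to pairs of points from the same class, and scores a new pair by the code length saved when one point is encoded given the other. A score of the same form arises in probabilistic linear discriminant analysis (Ioffe, 2006).

Bar-Hillel and Weinshall report that GCS works well on many data sets, but breaks down on concentric rings, whose classes are not convex and share one center. This suggests a question: is convexity enough? Disjoint convex classes have distinct means, so some code length is always saved. However, thin classes can have very close means, and the differences between many means can be spread over many directions. It is therefore not clear that the saving has any positive lower bound independent of the number of classes.

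The saving is determined by the eigenvalues of the between-class scatter matrix, which also underlies FLD and sliced inverse regression (Li, 1991). It is well known that symmetry can make this matrix vanish (Cook & Weisberg, 1991). Statistical analyses usually assume a lower bound on its eigenvalues (Lin et al., 2017), and upper bounds on the smallest one are studied in (Huang et al., 2023). Here we derive lower bounds from the shape of the classes.

The closest mathematical work concerns influences. The theorem of (Kahn et al., 1988) states that a balanced Boolean function of $d$ variables has a variable with influence of order at least $\log d/d$. An analog for a single symmetric convex set in Gaussian space, with $\sqrt{\log d}$ in place of $\log d$, was proved in (De et al., 2021a). Our problem involves an average over many sets, which need not be symmetric and may be arbitrarily small. The logarithm in our bound comes from the requirement that these sets avoid each other.

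Our main result, in Section 2.3, determines the least gain of disjoint convex classes, including its leading constant. Its key step is an inequality for two disjoint convex sets, proved using the contraction theorem of (Caffarelli, 2000). Section 2.4 treats overlapping classes. In Section 3 we relate the analysis to FLD and to convex influences, and in Section 4 we give examples showing that the bounds are tight.

## 2. Coding gain of convex classes

### 2.1. General definition

Let $p=\sum_{k=1}^M\alpha_kp_k$ be a mixture of class densities in $R^d$, with all $\alpha_k>0$. Same-class pairs and independent pairs have the densities

$$P_1(x,x')=\sum_k\alpha_kp_k(x)p_k(x'),\qquad P_0(x,x')=p(x)p(x').$$

We assume that $p$ is Gaussian. GCS is affine invariant, so we take $p=N(0,I)$, and write $G$ for a vector with this law. Logarithms are natural, and $A\preceq B$ means that $B-A$ is positive semi-definite (p.s.d).

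**Convex classes:** Class $k$ is *convex* if its posterior probability $\alpha_kp_k(x)/p(x)$ is a log-concave function of $x$. This includes indicators of convex sets and the posteriors of multinomial logistic models. We denote the closed convex support of $p_k$ by $C_k$.

**Disjoint classes:** The classes are *disjoint* if $p_jp_k=0$ almost everywhere for $j\ne k$. Disjoint convex classes form a partition of $R^d$ into convex cells, up to null sets. Equivalently, every two classes are linearly separable.

Let $m_k$ and $\Sigma_k$ be the mean and covariance of class $k$. The statistic learnt by GCS is the between-class scatter

$$S=E_{P_1}[x(x')^t]=\sum_k\alpha_km_km_k^t .$$

Its eigenvalues $1>\lambda_1\ge\dots\ge\lambda_d\ge0$ are the FLD eigenvalues. We write $\tau=\operatorname{tr}S$ and $q=\operatorname{tr}S^2$. In an eigenbasis of $S$, and with its constants retained, GCS is

$$codsim(x,x')=\sum_i\left[-\frac12\log(1-\lambda_i^2)+\frac{2\lambda_ix_ix_i'-\lambda_i^2(x_i^2+x_i'^2)}{2(1-\lambda_i^2)}\right].$$

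**Coding gain:** The gain $\Gamma$ is the mean code length saved by GCS on true same-class pairs. The quadratic terms above have mean zero under $P_1$, so

$$\Gamma=E_{P_1}[codsim]=-\frac12\sum_i\log(1-\lambda_i^2)\ \ge\ \frac q2\ \ge\ \frac{\tau^2}{2d}. \tag{1}$$

Finally, define the *variance deficit* $D_k=I-\Sigma_k$ and the matrix $K_k=D_k+m_km_k^t$. By the law of total covariance,

$$\sum_k\alpha_kD_k=S,\qquad\sum_k\alpha_kK_k=2S. \tag{2}$$

### 2.2. A single convex class

We fix one convex class, with law $\mu$, and drop its index. Two known results are used.

- **Contraction** (Caffarelli, 2000; see also Fathi et al., 2020). If a probability measure $\mu$ has a log-concave density with respect to $N(0,I)$, then $\mu$ is the law of $T(G)$, where $T$ is the gradient of a convex function and is 1-Lipschitz. The density may vanish outside a convex set.
- **The Gaussian Poincaré inequality.** For Lipschitz $f$, $\operatorname{Var}f(G)\le E|\nabla f(G)|^2$.

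Write $T(x)=x-U(x)$ and $J=\nabla U$. Almost everywhere, $J$ is symmetric and $0\preceq J\preceq I$. When no argument is shown, $U$ and $J$ are evaluated at $G$. Note that $EU=-m$. The first lemma is a standard use of these tools, as in (De Philippis & Figalli, 2017).

**Lemma 1.** *We have $0\preceq EJ^2\preceq EJ\preceq D\preceq I$. For every orthogonal projection $Q$,*

$$E|QU|^2\le|Qm|^2+\operatorname{tr}(QD).$$

*Proof.* For every vector $v$, the Poincaré inequality gives

$$v^t(I-D)v=\operatorname{Var}(v\cdot T(G))\le E|(I-J)v|^2\le v^t(I-EJ)v .$$

Hence $EJ\preceq D$, and the other matrix inequalities are immediate. Applying the Poincaré inequality to each coordinate of $QU$ gives $E|QU|^2\le|Qm|^2+\operatorname{tr}(Q\,EJ^2)$. □

The next lemma shows that a class extends far from its mean in any direction of small deficit. The bound depends neither on the dimension nor on the probability of the class.

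**Lemma 2.** *Let $0<R<L$, and let $v$ be a unit vector with $v^tDv\le e^{-L^2/2}$. Then $C$ contains a point within distance $\sqrt\pi\,e^{-(L-R)^2/4}$ of $m+Rv$.*

*Proof.* Put $\bar U(y)=EU(G+yv)$. Since $C$ is closed and convex, it contains

$$ET(G+Rv)=m+Rv-\big(\bar U(R)-\bar U(0)\big).$$

We have $\bar U'(y)=J_yv$, where $J_y=EJ(G+yv)$ lies between $0$ and $I$. The function $g=v^tJv$ takes values in $[0,1]$, and $Eg\le e^{-L^2/2}$ by Lemma 1. For $0<y<L$, Hölder's inequality with exponents $L/(L-y)$ and $L/y$ gives

$$|J_yv|^2\le v^tJ_yv=E\big[g(G)e^{y\,v\cdot G-y^2/2}\big]\le(Eg)^{1-y/L}e^{y(L-y)/2}\le e^{-(L-y)^2/2}.$$

Therefore

$$|\bar U(R)-\bar U(0)|\le\int_0^Re^{-(L-y)^2/4}dy\le e^{-(L-R)^2/4}\int_0^\infty e^{-z^2/4}dz ,$$

and the last integral equals $\sqrt\pi$. □

### 2.3. Disjoint classes

Suppose that each of two classes has a very small deficit in the direction of the other's mean. By Lemma 2, both then come close to $m_1+m_2$. We show that they can remain disjoint only if both are thin in a common direction. In either case, $K_1$ and $K_2$ cannot be too close to orthogonal. For $s\ge1$ define

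$$L(s)=s+1+2\sqrt{\log(8s)},\qquad\kappa(s)=\frac{e^{-L(s)^2/2}}{64s^2}.$$

**Lemma 3.** *If two convex classes are disjoint and $|m_1|,|m_2|\le s$, where $s\ge1$, then $\operatorname{tr}(K_1K_2)\ge\kappa(s)$.*

*Proof.* All four terms of

$$\operatorname{tr}(K_1K_2)=\operatorname{tr}(D_1D_2)+m_2^tD_1m_2+m_1^tD_2m_1+(m_1\cdot m_2)^2$$

are non-negative. We may therefore assume that both middle terms are smaller than $\kappa(s)$. We will show that $\operatorname{tr}(D_1D_2)\ge1/4>\kappa(s)$.

The supports have disjoint non-empty interiors. Hence there are a unit vector $u$ and a number $b$ such that $u\cdot x\le b$ on $C_1$ and $u\cdot x\ge b$ on $C_2$. The distances of the means from this hyperplane are $w_1=b-u\cdot m_1$ and $w_2=u\cdot m_2-b$. We claim that

$$u\cdot m_2\le\frac{s}{s+1}\Big(w_1+\frac1{4s}\Big). \tag{3}$$

This is clear if $u\cdot m_2\le1/(8s)$. Otherwise $|m_2|>1/(8s)$, so $v=m_2/|m_2|$ satisfies $v^tD_1v\le e^{-L(s)^2/2}$. Lemma 2 with $R=s+1$ gives a point of $C_1$ within distance $\sqrt\pi/(8s)\le1/(4s)$ of $m_1+(s+1)v$. Thus $(s+1)\,u\cdot v\le w_1+1/(4s)$, and (3) follows from $|m_2|\le s$.

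Exchanging the classes gives $-u\cdot m_1\le\frac s{s+1}\big(w_2+\frac1{4s}\big)$. The left sides of the two inequalities sum to $w_1+w_2$. Adding them and rearranging, we obtain

$$w_1+w_2\le\tfrac12. \tag{4}$$

Now let $Y$ be the distance from the hyperplane of a random point of class $i$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $y\mapsto\Pr(Y>y)$ is log-concave. It equals 1 at $y=0$, and so

$$\Pr(Y>y+z)\le\Pr(Y>y)\Pr(Y>z)\qquad(y,z\ge0).$$

Integrating over $y$ and $z$ gives $EY^2\le2(EY)^2$, that is, $u^t\Sigma_iu\le w_i^2$. Since $0\preceq\Sigma_i\preceq I$, it follows that $|\Sigma_iu|\le w_i$. By (4),

$$|u-D_1D_2u|=|\Sigma_1u+D_1\Sigma_2u|\le\tfrac12 .$$

Finally, $0\preceq D_i^2\preceq D_i$ gives

$$\operatorname{tr}(D_1D_2)\ge\operatorname{tr}(D_1^2D_2^2)=\|D_1D_2\|_F^2\ge|D_1D_2u|^2\ge\tfrac14 .\qquad\square$$

Averaging over pairs of classes yields a dimension-free inequality: if the squares of the FLD eigenvalues have a small sum, then the eigenvalues themselves have a much larger sum.

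**Theorem 1.** *Assume that $p$ is Gaussian, that the classes are convex and disjoint, and that $\alpha_k\le1-\varepsilon$ for all $k$, where $\varepsilon>0$. Then, with $s=1+\sqrt{\tau/\varepsilon}$,*

$$q\ge\frac{\varepsilon\,\kappa(s)}{4s^2}. \tag{5}$$

*Consequently*

$$\sum_i\lambda_i\ \ge\ (2-o(1))\,\varepsilon\log\frac{\varepsilon}{\sum_i\lambda_i^2}, \tag{6}$$

*where the $o(1)$ term depends only on $q/\varepsilon$ and tends to zero with it.*

*Proof.* Let $A=\{k:|m_k|\le s\}$ and $a=\sum_{k\in A}\alpha_k$. Since $\tau=\sum_k\alpha_k|m_k|^2$, Markov's inequality gives

$$1-a\le\tau/s^2=\varepsilon(1-1/s)^2\le\varepsilon(1-1/s).$$

Hence $a\ge1/s$ and $a-(1-\varepsilon)\ge\varepsilon/s$. The matrices $K_k$ are p.s.d, so Eq. (2) and Lemma 3 give

$$4q=\sum_{j,k}\alpha_j\alpha_k\operatorname{tr}(K_jK_k)\ge\kappa(s)\Big(a^2-\sum_{k\in A}\alpha_k^2\Big)\ge\kappa(s)\,a\big(a-(1-\varepsilon)\big)\ge\frac{\varepsilon\kappa(s)}{s^2}.$$

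This proves (5). Taking logarithms,

$$\log(\varepsilon/q)\le s^2/2+O\big(s\sqrt{\log(8s)}\big)$$

with an absolute constant. As $q/\varepsilon\to0$, this forces $s\to\infty$ and $\tau/\varepsilon=(s-1)^2\ge(2-o(1))\log(\varepsilon/q)$. □

We can now answer the question posed in the introduction.

**Theorem 2.** *Let $0<\varepsilon\le(d+1)/(d+2)$. Consider all partitions of Gaussian data in $R^d$ into finitely many disjoint convex classes, each of probability at most $1-\varepsilon$. As $d/\varepsilon\to\infty$,*

$$\inf\Gamma=(2+o(1))\frac{\varepsilon^2\log^2(d/\varepsilon)}{d},\qquad\inf\lambda_1=(2+o(1))\frac{\varepsilon\log(d/\varepsilon)}{d}.$$

*Proof.* Put $n=d/\varepsilon$. We claim that every such partition satisfies

$$q\ge(4-o(1))\,\varepsilon^2\log^2n/d .$$

If $q/\varepsilon\ge4\log^2n/n$, there is nothing to prove. Otherwise $\log(\varepsilon/q)\ge(1-o(1))\log n$, so (6) gives $\tau\ge(2-o(1))\,\varepsilon\log n$. The claim then follows from $q\ge\tau^2/d$.

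Since $\Gamma\ge q/2$ and $\lambda_1\ge\sqrt{q/d}$, both lower bounds follow. A partition attaining both is constructed in Section 4.1. □

The lower bounds use $d$ only as a bound on the rank of $S$. They therefore also hold with $d$ replaced throughout by $\min(d,M-1)$.

### 2.4. Overlapping classes

Overlapping classes may be identical, so a guarantee must depend on how well pairs can be told apart at all. Let $\Delta=TV(P_1,P_0)$ be the total variation distance. It is the largest difference between the true and false positive rates that any thresholded similarity function can achieve.

**Theorem 3.** *If $p$ is Gaussian and the classes are convex, then*

$$\Delta\le8\sum_i\lambda_i,\qquad\text{and hence}\qquad\Gamma\ge\frac{\Delta^2}{128\,d}.$$

*Proof.* We first show that a single convex class satisfies

$$TV(\mu,p)^2\le z,\qquad z=|m|^2+3\operatorname{tr}D. \tag{7}$$

Denote the density of the class by $\mu$ as well. The change of variables formula for gradients of convex functions (McCann, 1997) states that $p(x)=\mu(T(x))\det(I-J(x))$ almost everywhere. Therefore

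$$1-TV(\mu,p)=E\min\Big\{1,\frac{p(T(G))}{\mu(T(G))}\Big\}=E\min\big\{1,\det(I-J)\,e^{G\cdot U-|U|^2/2}\big\}.$$

Let $Z=G\cdot U-\operatorname{tr}J$ and $Z_-=\max(-Z,0)$. For $h\in[0,1]$ we have $1-h^2\le(1-h)e^h\le1$. Hence $\det(I-J)e^{\operatorname{tr}J}$ lies in $[0,1]$ and is at least $1-\operatorname{tr}J^2$. It follows that

$$TV(\mu,p)\le EZ_-+E\operatorname{tr}J^2+\tfrac12E|U|^2 .$$

Gaussian integration by parts gives $EZ=0$ and $EZ^2=E|U|^2+E\operatorname{tr}J^2$. By Lemma 1, $EZ^2\le z$, so $EZ_-=\frac12E|Z|\le\sqrt z/2$. By the same lemma, the other two terms sum to at most $z/2$. Thus $TV(\mu,p)\le\min\{1,(\sqrt z+z)/2\}\le\sqrt z$, which proves (7).

Now observe that

$$P_1(x,x')-P_0(x,x')=\sum_k\alpha_k\,(p_k-p)(x)\,(p_k-p)(x').$$

Taking $L^1$ norms gives $\Delta\le2\sum_k\alpha_kTV(p_k,p)^2$. By (7) and (2), this is at most $2(\tau+3\tau)$. The bound on $\Gamma$ follows from (1). □

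## 3. Relation to other methods

In Section 3.1 we show that convexity also justifies the dimensionality reduction step of GCS. In Section 3.2 we compare our inequality with results on convex influences.

### 3.1. The near optimality of FLD

The optimality of FLD is derived in (Bar-Hillel & Weinshall, 2007) for jointly Gaussian pairs. Without that assumption, the discarded directions might contain most of the class structure.

Let $\Pi$ be an orthogonal projection of the whitened data, and let $Q=I-\Pi$. Define $p_k^\Pi$ as the law of $\Pi X+QG'$, where $X\sim p_k$ and $G'$ is an independent standard Gaussian. This is the model of class $k$ in which the discarded coordinates are noise.

**Projection loss:** With $W_2$ denoting the quadratic Wasserstein distance, let

$$loss(\Pi)=\sum_k\alpha_kW_2^2(p_k,p_k^\Pi).$$

The loss vanishes exactly when the class posteriors depend on $\Pi x$ alone.

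**Theorem 4.** *If $p$ is Gaussian and the classes are convex, then every $\Pi$ satisfies*

$$\operatorname{tr}(QS)\le loss(\Pi)\le4\operatorname{tr}(QS).$$

*In particular, the FLD projection of rank $r$ has loss at most $4\sum_{i>r}\lambda_i$, which is within a factor 4 of the least loss at that rank.*

*Proof.* The means of $p_k$ and $p_k^\Pi$ differ by $Qm_k$, which gives the lower bound. For the upper bound, fix a class and put $\tilde G=\Pi G+QG'$. Then $T(\tilde G)$ has law $p_k$, while $\Pi T(G)+QG'$ has law $p_k^\Pi$. The second vector minus the first is the orthogonal sum

$$\Pi\big(U(\tilde G)-U(G)\big)+QU(\tilde G).$$

Given $\Pi G$, the vectors $G$ and $\tilde G$ are independent and identically distributed. The Poincaré inequality in the remaining coordinates, followed by Lemma 1, bounds the mean square of the first term by $2E\|\Pi JQ\|_F^2\le2\operatorname{tr}(QD_k)$. Lemma 1 bounds the mean square of the second by $|Qm_k|^2+\operatorname{tr}(QD_k)$. Averaging with (2) gives $4\operatorname{tr}(QS)$. Finally, among projections of rank $r$, FLD minimizes $\operatorname{tr}(QS)$. □

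Wasserstein estimates of this type are known for a single distribution. See (De Philippis & Figalli, 2017; Courtade & Fathi, 2020) and the result of Eldan and Mikulincer in the appendix of (De et al., 2021a). What Theorem 4 adds is that in a mixture the class means alone control the error, from both sides.

### 3.2. Convex influences

For a symmetric convex set of Gaussian measure $\alpha$, the influence of a direction $v$ in (De et al., 2021a) equals $\alpha\,v^tDv/\sqrt2$. By (2), $v^tSv$ can thus be read as the influence of $v$ on the whole partition, and (6) as a Kahn–Kalai–Linial inequality for partitions. De et al. show that small influences force a symmetric set to contain a large ball. Lemma 2 is a relative of that statement for one direction, without symmetry.

Lemma 3 is related to Gaussian correlation inequalities. Convex sets with the same Gaussian barycenter are non-negatively correlated (Nakamura & Tsuji, 2025). For symmetric sets, the correlation is bounded below in terms of an inner product of their influences (De et al., 2021b). Lemma 3 concerns sets whose barycenters may be far apart, and shows that they must intersect when the analogous inner product is small enough.

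## 4. Validation by examples

We first complete the proof of Theorem 2, and then examine the role of each assumption.

### 4.1. The worst disjoint classes

Let $v_0,\dots,v_d$ be the vertices of a regular simplex centered at the origin. Choose $b>0$ so that the central cell $\{x:\max_jv_j\cdot x\le b\}$ has probability $1-\varepsilon$. Divide the rest of the space into the cells

$$\{x:\ v_i\cdot x=\max_jv_j\cdot x>b\},\qquad i=0,\dots,d .$$

All the cells are convex, and each outer cell has probability $\varepsilon/(d+1)\le1-\varepsilon$. The symmetry group of the simplex permutes the cells and acts irreducibly on $R^d$. Hence $S=\lambda I$ for some $\lambda$.

For every cell, Jensen's inequality gives

$$e^{|m_k|^2}\le E\big[e^{m_k\cdot G}\mid G\in C_k\big]\le e^{|m_k|^2/2}/\alpha_k ,$$

so $|m_k|^2\le2\log(1/\alpha_k)$. Therefore

$$d\lambda\le2\varepsilon\log\frac{d+1}\varepsilon+2(1-\varepsilon)\log\frac1{1-\varepsilon}\le2\varepsilon\log\frac{e(d+1)}{\varepsilon}.$$

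As $d/\varepsilon\to\infty$, this gives $\lambda\le(2+o(1))\,\varepsilon\log(d/\varepsilon)/d\to0$. By (1), $\Gamma=(1+o(1))\,d\lambda^2/2$. Both upper bounds of Theorem 2 follow. □

On this partition the exact coding similarity $\log(P_1/P_0)$ saves the entropy of the label, which is at least $\varepsilon\log(d/\varepsilon)$. GCS thus obtains a vanishing fraction of the available gain, although the classes are linearly separable.

### 4.2. Overlapping slabs

Let $d\ge2$ and $0<\beta\le1$, and divide the line into $N$ intervals $I_j$ of equal Gaussian measure. For every $i$ and $j$, take a class with posterior $(\beta/d)\mathbf 1\{x_i\in I_j\}$. If $\beta<1$, add a class with constant posterior $1-\beta$.

These classes are convex, and $S\preceq(\beta/d)I$. Hence $\tau\le\beta$ and $\Gamma\le\beta^2/d$. Consider the event that $x_i$ and $x_i'$ fall in the same interval for some $i$. It always holds for a pair from one slab, and has probability at most $d/N$ for an independent pair. Thus $\Delta\ge\beta(1-d/N)$, and for large $N$ both bounds of Theorem 3 are tight up to constants.

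When $\beta=1$, every class is the Gaussian conditioned on a convex set, just as in a partition, and still $\lambda_1\le1/d$. Disjointness is therefore necessary for the logarithm in Theorem 2.

### 4.3. Non-convex classes and non-Gaussian data

If Gaussian data is divided into concentric shells, all class means vanish and $\Gamma=0$. So convexity cannot be dropped.

The logarithm also depends on the data distribution. Take uniform data on $[-\sqrt3,\sqrt3]^d$, which has identity covariance, and divide it into the $2d$ pyramids joining the origin to the facets. By symmetry $S$ is scalar, and every class mean has norm at most $\sqrt3$. Hence $\lambda_1\le3/d$, and Theorem 2 does not extend to all log-concave data.

## 5. Summary

We determined what class convexity guarantees for Gaussian coding similarity on Gaussian data. For balanced disjoint convex classes the least gain has order $\log^2d/d$, and a simplex partition attains its exact leading constant. For overlapping convex classes with distinguishable pairs the order is $1/d$, and without convexity the gain can be zero. Convexity also makes FLD nearly optimal for preserving the class distributions. These results concern population statistics. We do not know whether a gain of order $1/d$ is guaranteed for balanced convex partitions of every log-concave distribution.
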